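# ONE RANKING FOR EVERY DEPLOYMENT: THE DATA COST OF DEPLOYMENT-BLIND WORLD MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A world model is often trained before its deployment is known, although the deployment's probes, hazards and budget decide which errors matter. We ask how much data this ignorance costs. Each context has $k$ possible local worlds, and the true world lies in an arbitrary known class. The model outputs only a ranking of the local worlds, and the planner resolves the longest prefix it can. We prove that one ranking learner competes with the minimax learner of every deployment at once. Suppose a learner built for a deployment fails with probability $R$ on $m$ records. Then a ranking learned from $O(m\min\{k,1/\delta\}\log(k/\delta))$ records fails with probability $O(\sqrt{kR})+\delta$, for arbitrary discrete i.i.d. logs and a known context distribution. For noiseless logs that reveal the local world, it fails with probability $O(kR)+\delta$ under every context distribution. We give lower bounds for both settings. In the second, if tailored learners have failure rate $r/(m+1)$, the worst-case sample complexity of one ranking is $\widetilde\Theta(k\min\{k,1/\varepsilon\}\,r/\varepsilon)$, for large $k$, small $\varepsilon$ and $r\ge\ln^2k$. The results are information-theoretic, and safety holds with the stated probability rather than surely.

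## 1 Introduction

Consider a surface that may be dry, wet or icy, and two robots that will cross it. The first can safely test any two of these hypotheses against each other, so its model only has to exclude one of the three. The second has no test, but confusing dry with icy is the only mistake that harms it. Either requirement may be learnable when the surface itself is not. Must we know which robot will use the model before we train it?

Safe Dynamic Decision-Region Resolution (SD-DRR; Anonymous, 2027) makes the requirement precise for a known deployment. For a finite world class with deterministic passive observations, the data must break every minimal set of worlds that safe probing cannot resolve within budget. Changing the probes or the budget changes these obstructions. There are doubly exponentially many obstruction patterns on $k$ local worlds, and the pattern may differ at every context. Training for each deployment and taking a union bound therefore gives nothing.

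We show that the deployment can be withheld from the learner at a polynomial price. The price depends on neither the size of the world class nor the number of deployments. The guarantee is relative to each deployment's own minimax failure probability, so it stays informative when the world is far too complex to identify.

**Contributions.** Throughout, the class is realizable, and contexts and records are countable.

1. **One ranking for arbitrary logs.** With a known context distribution, one ranking has failure $O(\sqrt{kR})+\delta$ on every deployment (T1). Records may be noisy, partial or dominated by nuisance.
2. **Linear loss for labelled logs.** When noiseless records reveal the local world, the failure is $O(kR)+\delta$, distribution-free (T2). In both results, $k$ can be replaced by the length of a learnable shortlist.
3. **The price of a ranking.** For labelled logs, the resulting sample complexity is optimal in the worst case up to logarithms (T3). For general logs, the square-root term is optimal up to a constant and the sample multiplier up to logarithms (T4).

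## 2 Rankings as a Learning Target

**Worlds and deployments.** Let $X$ be a countable set of contexts, let $k\ge2$, and let $\mathcal H$ be any nonempty class of worlds. A world $w$ assigns a *local world* $w(x)\in[k]$ to each context. A *deployment* $K=(K_x)_{x\in X}$ specifies at each context a downward-closed family $K_x\ni\emptyset$ of *resolvable* subsets of $[k]$.

An SD-DRR game at $x$, with resolution cost $C^*$ and budget $B$, gives
$$K_x=\{V: C^*(x,V)\le B\}\cup\{\emptyset\}.$$
The local worlds in which a fixed strategy is safe, within budget and acceptable on every branch form a member of $K_x$. Choosing a strategy therefore amounts to choosing a resolvable set, even for an agent that gambles on safety. Conversely, every downward-closed family arises from a game with one policy token per member.

**Two kinds of logs.** Records take values in a countable set.

- *General logs.* Each world has an arbitrary record law $P_w$. Records are i.i.d. from $P_w$. The deployment context $x_0$ is independent of them and has a known law $D$. The environment is $\theta=w$.
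- *Labelled logs.* Each world has a deterministic observation $o_w(x)$, consisting of $w(x)$ and arbitrary side information. The contexts $x_0,x_1,\dots$ are i.i.d. from an arbitrary unknown $D$, and record $i\ge1$ is $(x_i,o_w(x_i))$. The environment is $\theta=(w,D)$.

Write $Y=w(x_0)$. The passive channel of SD-DRR is a general log with a single context.

**The tailored benchmark.** A *tailored learner* knows $\mathcal H$ and all of $K$. It sees $m$ records and $x_0$, may randomize, and outputs $V\in K_{x_0}$. The minimax failure is
$$R_K(m)=\inf_{\text{tailored}}\ \sup_\theta\ \Pr_\theta[Y\notin V].$$

**The ranking interface.** A *ranking learner* knows $\mathcal H$ but nothing about $K$. It sees $n$ records and $x_0$, may randomize, and outputs an ordering of $[k]$. Let $\operatorname{Pre}(Y)$ consist of $Y$ and everything ranked before it. The learner's failure on $K$ is
$$F_K=\sup_\theta\ \Pr_\theta[\operatorname{Pre}(Y)\notin K_{x_0}].$$
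The planner finds the longest resolvable prefix with $O(\log k)$ calls to a resolution solver and executes its plan. It needs neither the records nor the games at other contexts. Its prefix contains $Y$ exactly when $\operatorname{Pre}(Y)$ is resolvable.

## 3 From Tailored Learners to One Ranking

**Why consistency is insufficient.** Let $X$ be infinite, let $\mathcal H$ contain the zero function and the indicators of single contexts, and let only sets of size at most one be resolvable. With labelled logs, predicting zero at unseen contexts gives $R_K(m)\le1/(m+1)$. Yet in the zero world both labels remain consistent at every unseen context. A gate that resolves all consistent worlds can thus abstain with probability arbitrarily close to one.

For $\delta\in(0,1]$, put
$$T(k,\delta)=\big\lceil1300\min\{k,1/\delta\}\ln(8k/\delta)\big\rceil .$$

### 3.1 One ranking serves every deployment

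**Theorem 1 (T1, general logs).** *For every class with general logs, every $m\ge1$ and every $\delta\in(0,1]$, there is a ranking learner using $mT(k,\delta)$ records such that, for all deployments $K$,*
$$F_K\le40\sqrt{k\,R_K(m)}+\delta .$$

**Proof idea.** By minimax duality we may assume a prior, under which the deployment can be correlated with the world. Split the records into blocks of size $m$. A plausible local world *drops* if the next block divides its posterior probability by more than four. If the survivors of a block are often unresolvable, the current posterior is a hard prior for the tailored learner. Each local world drops only logarithmically often, so the truth survives most blocks. The learner outputs the survivors of a *simulated* block, whose randomness the deployment cannot anticipate (App. A.2–A.4).

### 3.2 Labelled logs preserve the tailored rate

**Theorem 2 (T2, labelled logs).** *For every class with labelled logs, every $m\ge1$ and every $\delta\in(0,1]$, there is a ranking learner using $mT(k,\delta)$ records such that, for all deployments $K$,*
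$$F_K\le700\,k\,R_K(m)+\delta .$$

Let $r\ge1$ and $\varepsilon\in(0,1)$. Taking $m=\lceil1400kr/\varepsilon\rceil$ and $\delta=\varepsilon/2$, one ranking has $F_K\le\varepsilon$ on every deployment whose tailored rate is at most $r/(m+1)$, using
$$n=O\!\Big(k\min\{k,1/\varepsilon\}\,\frac r\varepsilon\,\log\frac k\varepsilon\Big)\tag{1}$$
records.

**Proof idea.** The square root in T1 comes from deployments that matter only where the truth is improbable. To remove it, give each context a random level below the posterior probability of its true label. Conditioning on that level equalizes all labels above it, including everything ranked before the truth. This produces a hard prior even when the truth is rare. The learner can draw these levels at the training contexts because it sees their labels. Exchangeability then transfers the hardness to the deployment context (App. A.5).

**Stochastic probes.** Suppose plans have expected losses in $[0,1]$, and a tailored learner has worst-case expected loss $\rho$ on $m$ labelled records. Call $V$ resolvable if some plan has loss at most $\gamma$ throughout $V$. Markov's inequality gives $R_K(m)\le\rho/\gamma$. The same ranking therefore has expected loss at most $\gamma+700k\rho/\gamma+\delta$, for every $\gamma>0$ that the planner chooses.

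### 3.3 A shortlist replaces the number of local worlds

Now let local worlds range over any countable set. Let $q_L(m)$ be the minimax failure of the deployment whose resolvable sets are all sets of size at most $L$. The learner outputs an ordered list, and omitting $Y$ counts as failure.

**Corollary 1 (shortlists).** *For every $L,m\ge1$ and $\delta\in(0,1]$, one learner using $m(T(L+1,\delta)+1)$ records outputs at most $L$ local worlds and satisfies, for all $K$,*
$$F_K\le q_L(m)+2\delta+\begin{cases}40\sqrt{(L+1)R_K(m)}&\text{for general logs,}\\ 700(L+1)R_K(m)&\text{for labelled logs.}\end{cases}$$
*If every resolvable set of $K$ has at most $L$ elements, then $q_L(m)\le R_K(m)$.*

For example, suppose probes are binary and have unit cost, and each token is acceptable in at most $a$ local worlds at any physical state. Then $L=a2^B$ covers every deployment with integer budget at most $B$.

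## 4 The Price Is Necessary

### 4.1 Labelled logs require the full multiplier

**Theorem 3 (T3, lower bounds for labelled logs).** *There are absolute constants $c,k_0>0$ such that the following hold for $k\ge k_0$ and $0<\varepsilon\le c$.*

*(a) For every $r\ge\ln^2k$, there are a finite class and finitely many deployments, each with $R_K(m)\le r/(m+1)$ for all $m$, such that every ranking learner using*
$$n\le c\,k\min\{k,1/\varepsilon\}\,\frac{r}{\varepsilon\ln^2k}$$
*records has $F_K>\varepsilon$ on one of them.*

*(b) There are a finite class and finitely many deployments, each with $R_K(m)\le1/(m+1)$ for all $m$, such that $n\le ck/\varepsilon$ records leave failure above $\varepsilon$ on one of them. This holds even for a learner that is shown $K_{x_0}$ and may output any member of it.*

Part (a) matches (1) up to logarithms. It covers every method that thresholds a deployment-blind score, even with the threshold chosen in hindsight. Part (b) shows that one factor of $k$ remains under any interface that reveals only the local game.

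**Proof idea.** Split the local worlds into common and rare ones. The deployment can be resolved by excluding either a small fraction of certain common worlds or one hidden group of rare worlds. A tailored learner excludes a random group. It can err only at unexpected rare contexts, and a few records from such contexts refute enough common worlds. A ranking has to place something last, and either choice is costly (App. A.7).

### 4.2 General logs require the square root

**Theorem 4 (T4, lower bounds for general logs).**

*(a) Let $h\ge k\ge3$ be integers and $\varepsilon=(k-2)/(2h)$. There are a finite class and finitely many deployments, each with $R_K(0)\le8\varepsilon^2/(k-2)$, such that every ranking learner, at every sample size, has $F_K\ge\varepsilon$ on one of them. This also holds for learners that are shown $K_{x_0}$.*

*(b) There are absolute constants $c,C,k_0>0$ such that, for $n\ge k\ge k_0$ and $0<\varepsilon\le c$, some finite class and finite family of deployments have both of the following properties. Each deployment has $R_K(m)\le\beta$ whenever $\beta\in(0,1)$ and $m\ge Cn\,(\varepsilon+\ln(e/\beta)/k)$. Every ranking learner using $n$ records has $F_K>\varepsilon$ on one of them.*

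T1 reaches failure $\varepsilon$ from tailored failure of order $\varepsilon^2/k$, with sample multiplier $\widetilde O(\min\{k,1/\varepsilon\})$. By (a), no amount of data relaxes the first requirement beyond a constant. By (b), with $\beta$ of order $\varepsilon^2/k$, the multiplier can improve only by logarithmic factors.

## 5 Related Work

The resolution game and its obstructions come from SD-DRR (Anonymous, 2027), which builds on decision-region determination (Javdani et al., 2014). Value-aware and value-equivalent models fit the model to its intended use (Farahmand et al., 2017; Grimm et al., 2020). Our results bound the statistical advantage of such tailoring for resolution problems.

The closest result in form is due to Frongillo et al. (2026). They give one online forecaster whose regret over $n$ rounds is within a factor $O(k\log n)$ of minimax for every proper loss. Their setting has no contexts or hypothesis class, and they leave the optimal factor open. Omniprediction (Gopalan et al., 2022) competes additively with a benchmark class for many losses, without assuming realizability. For $k\ge4$ labels it needs about $\varepsilon^{-(k-1)}$ samples for Lipschitz losses, and for $k\ge3$ it is impossible for all proper losses (Rivkin et al., 2026). We assume realizability, compete with each problem's own minimax failure, and allow the problem to vary arbitrarily with the context. The guarantees are not formally comparable.

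Learning for one known deployment includes partial concepts (Alon et al., 2021), list learning (Pabbaraju, 2026) and learning with multiple correct answers from full sets (Hanneke et al., 2026). Those learners are built for a given success criterion. T2 serves all criteria on $k$ labels with one output.

The proofs adapt standard tools. Waiting for a posterior to stabilize is the idea behind pinning lemmas (Montanari, 2008; Raghavendra & Tan, 2012). The random levels are the auxiliary variables of slice sampling (Neal, 2003). The exchangeability argument follows leave-one-out analysis (Haussler et al., 1994).

## 6 Conclusion

The deployment determines how much data a decision needs, but the learner does not have to know the deployment. One ranking competes with every tailored learner at a polynomial price. Up to logarithms, that price is necessary in the worst case.

**Limitations.** The learners are obtained by minimax duality, and we claim no computational efficiency. The class must contain the true world. Failure probabilities average over the records and include unsafe probes. T3(a) uses side information and concerns rankings. For labelled logs without side information, or learners shown the local game, our bounds leave a gap of order $\min\{k,1/\varepsilon\}$.

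**Appendix roadmap.** A.1–A.3 build a set predictor and bound its miss probability. A.4–A.6 prove the upper bounds, and A.7–A.8 prove the lower bounds.

## A Proofs

We use "label" and "local world" interchangeably. For a binomial variable $N$ with mean $\mu$, we use the Chernoff bounds $\Pr[N<\mu/2]\le e^{-\mu/8}$ and $\Pr[N\ge a]\le(e\mu/a)^a$ for $a>\mu$.

### A.1 Reduction to a prior

**Lemma A.1 (duality).** *Consider randomized learners with countably many inputs and finitely many outputs. Fix a failure event and a target $\tau(K)$ for each pair $(\theta,K)$. Suppose that, for every finitely supported prior on pairs, some learner has average failure at most $\mathbb E\,\tau(K)$. Then one learner has failure at most $\tau(K)$ on every pair.*

*Proof.* Learners form a countable product of simplices, which is convex and compact. Each failure probability is affine, and it is continuous by dominated convergence. By the minimax theorem, every finite set of constraints can be met by one learner. Each constraint defines a closed set, so compactness gives a learner meeting them all. □

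### A.2 The set predictor

Fix a finitely supported prior on $(\theta,K)$. In A.2–A.5, probabilities refer to the resulting joint law unless subscripted. Put
$$T=T(k,\delta),\qquad\eta=\frac{\delta}{8k},\qquad A=162\ln\frac1\eta ,$$
so that $T\ge8A\min\{k,1/\delta\}$. Split the record indices into blocks $I_0,\dots,I_{T-1}$ of size $m$.

**Filtrations.** For general logs, $\mathcal F_b$ is generated by $x_0$ and the records in $I_0,\dots,I_{b-1}$. We set $\mathcal G_b=\mathcal F_b$.

For labelled logs, draw independent uniform variables $\xi_0,\dots,\xi_{mT}\in(0,1)$. Let $\mathcal F_b$ be generated by *all* contexts $x_0,\dots,x_{mT}$, together with the observations and the $\xi_i$ of blocks $I_0,\dots,I_{b-1}$. For $i\in I_b\cup\{0\}$, define
$$p_b^i(y)=\Pr[w(x_i)=y\mid\mathcal F_b],\qquad U_b^i=\xi_i\,p_b^i(w(x_i)).$$
Let $\mathcal G_b$ be generated by $\mathcal F_b$ and the levels $U_b^i$ for $i\in I_b$. The learner can compute these levels. The level $U_b^0$ is used only in the analysis.

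In both cases $\mathcal F_b\subseteq\mathcal G_b\subseteq\mathcal F_{b+1}$.

**Survivors.** Let $p_b(y)=\Pr[Y=y\mid\mathcal F_b]$. Define the plausible labels and the survivors by
$$P_b=\{y:p_b(y)\ge\eta\},\qquad S_b=\{y\in P_b:p_{b+1}(y)\ge p_b(y)/4\}.$$
Let $\Gamma_b$ be the conditional law of $S_b$ given $\mathcal G_b$, and put
$$d_b(y)=\Pr[y\in P_b\setminus S_b\mid\mathcal G_b],\qquad Z_b=\sum_{y:\,p_b(y)>0}\frac{\Pr[Y=y\mid\mathcal G_b]}{p_b(y)} .$$

**The predictor.** Block $b$ is *eligible* if $Z_b\le16k$. When $k\le1/\delta$, eligibility also requires $\sum_yd_b(y)\le1/2$. If fewer than $T/2$ blocks are eligible, output $V=\emptyset$. Otherwise select an eligible block $b$ uniformly at random, and proceed as follows.

- If $k\le1/\delta$, output $V=P_b$.
- If $k>1/\delta$, draw $V$ from $\Gamma_b$ with fresh randomness.

Each block is selected with conditional probability at most $2/T$. In the first case, eligibility gives $\Gamma_b(\{P_b\})\ge1/2$. So in both cases the conditional law of $V$ is at most $2\Gamma_b$. Let $\mathcal U_b$ be any families of subsets of $[k]$, possibly depending on $(\theta,K)$, the contexts, the records and the $\xi_i$. Then
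$$\Pr[\text{some }b\text{ is selected and }V\in\mathcal U_b]\le\frac4T\sum_b\mathbb E\big[\mathbf 1\{b\text{ eligible}\}\,\Gamma_b(\mathcal U_b)\big].\tag{A.1}$$

### A.3 The truth rarely drops

**Lemma A.2 (few drops).** *With probability at least $1-\delta/4$, every label $y$ has $\sum_bd_b(y)\le A$.*

*Proof.* Fix $y$. Let $E_b$ be the indicator of $y\in P_b\setminus S_b$, and let $N=\sum_bE_b$. The process $M_b=p_b(y)+\eta$ is a positive martingale. Put $X_b=M_{b+1}/M_b$.

If $E_b=1$, then $p_b(y)\ge\eta$ gives $X_b\le5/8$. For $0<x\le5/8$ we have $(1+x)/(2\sqrt x)\ge1.027>e^{1/40}$. Hence, in all cases,
$$\sqrt{X_b}\,e^{E_b/40}\le(1+X_b)/2 .$$
The product of the right-hand sides has mean one, and $\prod_bX_b\ge\eta/(1+\eta)\ge\eta^2$. Therefore $\mathbb E\,e^{N/40}\le1/\eta$. By Markov's inequality, $N\le80\ln(1/\eta)$ except with probability $\eta$.

Next, $E_b$ is $\mathcal F_{b+1}$-measurable and
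$$\mathbb E[e^{-E_b}\mid\mathcal G_b]=1-(1-1/e)\,d_b(y)\le e^{-d_b(y)/2}.$$
Thus $\mathbb E\exp(\tfrac12\sum_bd_b(y)-N)\le1$. It follows that $\sum_bd_b(y)\le2N+2\ln(1/\eta)$ except with probability $\eta$. A union bound over both events and all labels costs $2k\eta=\delta/4$. □

**Lemma A.3 (coverage).** $\Pr[Y\notin V]\le\delta$.

*Proof.* Since $\mathbb E[Z_b\mid\mathcal F_b]\le k$, the event $Z_b>16k$ has conditional probability at most $1/16$. The number $N'$ of such blocks satisfies $\mathbb E\,e^{N'}\le(1+(e-1)/16)^T\le e^{T/8}$. Hence $\Pr[N'>T/4]\le e^{-T/8}\le\delta/4$.

Let $\mathcal E$ be the event that $N'\le T/4$ and the conclusion of Lemma A.2 holds. On $\mathcal E$, at most $2kA$ blocks have $\sum_yd_b(y)>1/2$, and $2kA\le T/4$ when $k\le1/\delta$. So a block is selected on $\mathcal E$.

For each $b$ we have $\Pr[Y\notin P_b]\le k\eta$. The selected block therefore has $Y\notin P_b$ with probability at most $2k\eta=\delta/4$.

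The remaining possibility, $Y\in P_b\setminus V$, occurs only when $k>1/\delta$. On $\mathcal E$ its conditional probability is at most $(2/T)\sum_bd_b(Y)\le2A/T\le\delta/4$. Adding $\Pr[\mathcal E^c]\le\delta/2$ proves the lemma. □

Below, $O$ denotes the new observations in block $I_b$, and $p^o$ is the value that $p_{b+1}$ takes when $O=o$.

### A.4 T1: general logs

**One accuracy level.** Define
$$\beta_b=\sum_o\Pr[O=o\mid\mathcal F_b]\ \min_{W\in K_{x_0}}\sum_{y\notin W}p^o(y).$$
Here $K$ is held at its realized value while $o$ is averaged.

The posterior of $w$ given $\mathcal F_b$ does not depend on $x_0$. Also, $x_0$ is independent of $(\theta,K)$ and the records. Averaging $\beta_b$ over $x_0$ therefore gives the Bayes risk of deployment $K$ with $m$ records under that posterior. A Bayes risk is at most the minimax risk, so $\mathbb E\beta_b\le\mathbb E R_K(m)$.

Suppose the survivor set produced by $o$ is not in $K_{x_0}$. Then every $W\in K_{x_0}$ omits a survivor $y$, and $p^o(y)\ge\eta/4$. Hence $\Gamma_b\{S:S\notin K_{x_0}\}\le4\beta_b/\eta$. By (A.1),
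$$\Pr[V\notin K_{x_0}]\le\frac{128k}{\delta}\,\mathbb E R_K(m).$$
Lemmas A.3 and A.1 now give one set learner such that, for all $(\theta,K)$,
$$\Pr_\theta[Y\notin V\text{ or }V\notin K_{x_0}]\le\delta+128kR_K(m)/\delta .\tag{A.2}$$
The deployment in which every set is resolvable has $R_K=0$. So this learner also satisfies $\Pr_\theta[Y\notin V]\le\delta$.

**Nesting the levels.** For each $j\ge0$ with $\delta_j=2^j\delta\le1$, run the learner of (A.2) at level $\delta_j$ and obtain $V_j$. The records suffice because $T(k,\cdot)$ is nonincreasing. Rank $[k]$ so that each of the nested sets $V_0\cap\dots\cap V_j$ is a prefix.

If $Y$ lies in this intersection and $V_j$ is resolvable, then $\operatorname{Pre}(Y)\subseteq V_j$ is resolvable. With $a=8\sqrt{kR_K(m)}$, we obtain for every such $j$
$$F_K\le\sum_{i\le j}\delta_i+2a^2/\delta_j .$$
If $a\le\delta$, the choice $j=0$ gives $\delta+2a$. If $\delta<a\le1$, choose $\delta_j\in(a/2,a]$, which gives at most $2\delta_j+2a^2/\delta_j\le5a$. If $a>1$, the claim is trivial. In all cases $F_K\le5a+\delta$. □

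### A.5 T2: labelled logs

Rank $V$ first, in decreasing order of $p_b$ for the selected block $b$. Place the other labels afterwards. Let
$$Q_b=\{y:p_b(y)\ge p_b(Y)\},\qquad\mathcal U_b=\{S:S\cap Q_b\notin K_{x_0}\}.$$
If $Y\in V$, then $\operatorname{Pre}(Y)\subseteq V\cap Q_b$. Failure thus requires $Y\notin V$ or $V\in\mathcal U_b$. Fix $b$ and put $J=I_b\cup\{0\}$.

**Step 1: a hard prior.** For $i\in J$ let
$$g_i(y)=\mathbf 1\{U_b^i\le p_b^i(y)\}/p_b^i(y),$$
with $g_i(y)=0$ when $p_b^i(y)=0$. Given $\mathcal F_b$ and $w=v$, the levels are independent and have likelihoods $g_i(v(x_i))$. The posterior of $w$ given $\mathcal F_b$ and all levels in $J$ is therefore
$$\nu(v)\ \propto\ \Pr[w=v\mid\mathcal F_b]\prod_{i\in J}g_i(v(x_i)).$$

Hold $\nu$, the contexts and the realized $K$ fixed, and draw $v\sim\nu$. Let $\beta^i$ be the least probability of $v(x_i)\notin W$, over rules that see $(o_v(x_l))_{l\in J\setminus\{i\}}$ and output $W\in K_{x_i}$.

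**Step 2: comparison with the tailored learner.** Run any tailored learner on $v\sim\nu$. Generate its $m$ training contexts and its test context by drawing indices uniformly from $J$.

The test index is absent from the training indices with probability $(m/(m+1))^m\ge1/e$, independently of $v$ and of the test index. On this event the learner is a randomized rule of the kind in Step 1. Hence, for every realization,
$$\frac1{m+1}\sum_{i\in J}\beta^i\le e\,R_K(m).$$

**Step 3: exchangeability.** Given $(\theta,K)$, the pairs $(x_i,\xi_i)$ are i.i.d. The contexts in $J$ enter $\Pr[w=\cdot\mid\mathcal F_b]$ only through the symmetric likelihood $\prod_{i\in J}D(x_i)$. Permuting the pairs in $J$ therefore leaves $\nu$ unchanged and permutes the $\beta^i$. It follows that
$$\mathbb E\beta^0\le e\,\mathbb E R_K(m).\tag{A.3}$$

**Step 4: failure makes the prior hard.** By Bayes' rule, $\nu(v)=\Pr[w=v\mid\mathcal G_b]\,g_0(v(x_0))/Z$, where
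$$0<Z=\sum_y\Pr[Y=y\mid\mathcal G_b]\,g_0(y)\le Z_b$$
almost surely. The observations $O$ contain the labels of block $I_b$. Once $O$ is known, that block's levels carry no further information about $w$. Therefore
$$\beta^0=\frac1Z\sum_o\Pr[O=o\mid\mathcal G_b]\ \min_{W\in K_{x_0}}\sum_{y\notin W}g_0(y)\,p^o(y).$$

Since $U_b^0\le p_b(Y)$, every $y\in Q_b$ has $g_0(y)=1/p_b(y)$. Suppose the survivor set produced by $o$ lies in $\mathcal U_b$. Then every $W\in K_{x_0}$ omits a survivor $y\in Q_b$, and $g_0(y)p^o(y)\ge1/4$. Thus
$$\Gamma_b(\mathcal U_b)\le4Z_b\beta^0,$$
which is at most $64k\beta^0$ on eligible blocks.

**Step 5: conclusion.** By Lemma A.3, (A.1) and (A.3), the average failure is at most
$$\delta+256e\,k\,\mathbb E R_K(m)\le\delta+700k\,\mathbb E R_K(m).$$
Lemma A.1 removes the prior. □

### A.6 Corollary 1: shortlists

Use the first $m$ records for a list learner with lists of size at most $L$ and worst-case miss probability at most $q_L(m)+\delta$. Condition on these records.

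Attach to each remaining occurrence of a context $x$ an independently drawn list $\Lambda$ from this learner, and treat $(x,\Lambda)$ as the new context. New contexts are countable. Their law is known for general logs, and they are i.i.d. for labelled logs.

The new local world is the position of $w(x)$ in $\Lambda$, or $\bot$ if $w(x)$ is absent. It takes at most $L+1$ values. Call a set resolvable if the listed worlds that it names form a member of $K_x$.

A tailored learner for $K$ yields one for this deployment: keep the positions of its output and add $\bot$. So the new minimax failure is at most $R_K(m)$. Apply T1 or T2, and delete $\bot$ and unused positions from the ranking. The resulting list fails only if $Y\notin\Lambda$ or the new ranking fails.

For the last claim, a tailored learner whose outputs have size at most $L$ is itself a list learner. □

### A.7 T3: lower bounds for labelled logs

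**Part (a): parameters.** Let $j=\lfloor k/2\rfloor$. Fix disjoint sets $\mathsf C$ of *common* labels and $\mathsf R$ of *rare* labels, each of size $j$. Put
$$\phi=\max\{20\varepsilon,1/j\},\qquad N=\lfloor j/(8\phi)\rfloor,\qquad s=\lceil\phi j\rceil,$$
$$t=8s+\lceil128\ln j\rceil+1,\qquad\ell=\lceil\log_2(2j)\rceil,\qquad u=\lfloor j/\ell\rfloor .$$
Let $r_0=t/(u-1)$, which is $O(\phi\ln^2k)$. For small $c$ and large $k_0$, we have $\phi\le1/8$, $s\le j/4$, $u\ge2$ and $r_0\le\ln^2k\le r$.

**One copy.** The contexts are $[N]$, and the worlds are all maps $w:[N]\to\mathsf C\cup\mathsf R$. Fix a table $\kappa(z,\rho,x)\in\mathsf C$, indexed by $z\ne x$ and $\rho\in\mathsf R$. The observation at $z$ contains $w(z)$. If $w(z)$ is rare, it also answers the question "is $w(x)=\kappa(z,w(z),x)$?" for every $x\ne z$.

Let $O_x(w)$ be the set of common labels that no context asks about at $x$ in world $w$. This set does not depend on $w(x)$.

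Under the prior, labels are independent across contexts. Each is uniform on $\mathsf R$ with probability $\phi$, and uniform on $\mathsf C$ otherwise.

**Choosing the table.** A *deviation* from $w$ is a set of $t$ pairs $(z,\rho_z)$, with distinct $z$ and $\rho_z\in\mathsf R\setminus\{w(z)\}$. It is *quiet* if, at each of its contexts $x$, the labels $\kappa(z,\rho_z,x)$ of its other pairs include fewer than $s$ distinct members of $O_x(w)$. Call $w$ *regular* if it has no quiet deviation.

Draw the table entries independently and uniformly. A world from the prior has more than $j/2$ rare contexts with probability at most $(e/4)^{j/2}$. Otherwise $|O_x(w)|\ge j/2$ for all $x$.

Fix such a $w$, the entries $\kappa(z,w(z),\cdot)$ and a deviation. The entries used by the deviation are still independent and uniform. At each of its contexts $x$, every entry adds a new member of $O_x(w)$ with probability at least $1/4$, until $s$ members have appeared. So the deviation is quiet with probability at most
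$$\Pr[\operatorname{Bin}(t-1,1/4)<s]^t\le e^{-t(t-1)/32}\le j^{-4t}.$$
There are at most $(Nj)^t\le j^{3t}$ deviations. Hence $w$ is irregular with probability at most $(e/4)^{j/2}+j^{-t}\le\phi/16$. Fix a table for which this bound holds under the prior.

**The deployments.** Index them by a world $w$ and a family of $u$ disjoint *groups*, each an $\ell$-subset of $\mathsf R$. For regular $w$, declare $V$ unresolvable at $x$ exactly when
$$|O_x(w)\setminus V|<s\quad\text{and}\quad V\text{ meets every group}.\tag{A.4}$$
For irregular $w$, every set is resolvable. Singletons are always resolvable.

**The tailored learner.** Let $w$ be regular and let the true world be $v$. At a test context $x$, the learner acts as follows.

1. If $x$ was observed, it outputs $\{v(x)\}$.
2. Otherwise, if the answers refute at least $s$ labels of $O_x(w)$ at $x$, it outputs all unrefuted labels.
3. Otherwise, it outputs the complement of a uniformly random group among those not containing $w(x)$.

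Each output is resolvable. An error requires the third case and $v(x)\in\mathsf R\setminus\{w(x)\}$. Under these conditions it has probability at most $1/(u-1)$.

Among $m+1$ sampled contexts, call an index *critical* if both conditions hold when it is held out. Critical indices have distinct contexts, and every question about them is answered negatively. Any $t$ of them would therefore form a quiet deviation. So fewer than $t$ indices are critical, and exchangeability gives $R_K(m)\le r_0/(m+1)$.

**The ranking learner.** Draw $w$ from the prior, and draw the groups uniformly and independently of $w$. Condition on the sampled contexts, an unobserved test context $x$, the learner's randomness and the labels of $w$ away from $x$. All values $w(x)\in O_x(w)\cup\mathsf R$ produce the same records, and hence the same ranking.

Restrict that ranking to $O_x(w)\cup\mathsf R$. Take the shortest suffix that contains $s$ common labels or $\lceil j/2\rceil$ rare labels. Its prior mass is at least $\min\{s(1-\phi)/j,\ \phi/2\}=\phi/2$.

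If $w(x)$ lies in this suffix, it is followed by fewer than $s$ members of $O_x(w)$ and fewer than $j/2$ rare labels. Its prefix then misses some group with probability at most $u2^{-\ell}\le1/2$. So the prefix satisfies (A.4) with probability at least $\phi/4$. Removing irregular worlds leaves failure probability at least $3\phi/16$ at an unobserved context.

**Scaling.** Take $a=\lfloor r/r_0\rfloor\ge1$ disjoint copies, with independent worlds and deployments. Add a dummy context, at which all worlds have the same observation and all sets are resolvable. Each copy contributes fewer than $t$ critical indices, so $R_K(m)\le r/(m+1)$.

Let $D$ spread mass $\lambda=20\varepsilon/\phi\le1$ uniformly over the $aN$ real contexts, with the rest on the dummy. If $n\le aN/(2\lambda)$, a real test context is unobserved with probability at least $1/2$. The preceding argument, also conditioned on the other copies, gives average failure at least $3\lambda\phi/32>\varepsilon$. Finally,
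$$\frac{aN}{2\lambda}=\Omega\Big(\frac{rj}{r_0\,\varepsilon}\Big)=\Omega\Big(\frac{k\min\{k,1/\varepsilon\}\,r}{\varepsilon\ln^2k}\Big).\qquad\square$$

**Part (b).** The contexts are $[k]$ and a dummy. The worlds are the permutations of $[k]$, and records contain only labels. Index deployments by a world $w$ and a label $y^*$. At a real context with $w(x)\ne y^*$, a set is unresolvable exactly when it contains both $w(x)$ and $y^*$. Elsewhere every set is resolvable.

The tailored learner outputs the known label at the dummy and at observed contexts. At all other contexts it omits only $y^*$. In any world it errs only at the one context labelled $y^*$, and only when that context is unobserved. Thus $R_K(m)\le1/(m+1)$.

Draw $w$ and $y^*$ uniformly, and spread mass $6\varepsilon$ uniformly over the real contexts. Let $n\le k/(48\varepsilon)$. With probability at least $6\varepsilon\cdot\frac12\cdot\frac34$, the contexts $x_0$ and $w^{-1}(y^*)$ are real, distinct and both unobserved. Given the records, $x_0$ and the unordered pair $\{Y,y^*\}$, either member of the pair is then equally likely to be $Y$. Every resolvable set omits one of them. The failure probability is at least $9\varepsilon/8$. □

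### A.8 T4: lower bounds for general logs

**Part (a).** Take $h$ worlds with identical record laws. A context is a uniformly random injection $x:[k-1]\to\mathcal H$. Set $w(x)=y$ if $x(y)=w$, and $w(x)=k$ if $w$ is outside the image of $x$.

Index deployments by $w$ and $y^*\in[k-1]$. Call $x$ *active* if $w(x)\notin\{y^*,k\}$. At an active context, a set is unresolvable exactly when it contains both $w(x)$ and $y^*$. Elsewhere every set is resolvable.

The tailored learner omits $y^*$ at active contexts and omits nothing elsewhere. It never fails in world $w$. In any other world it fails with probability
$$\frac1h\cdot\frac{k-2}{h-1}\le\frac{8\varepsilon^2}{k-2}.$$

Now draw $w$ and $y^*$ uniformly, and let $w$ be the true world. The context is active with probability $(k-2)/h=2\varepsilon$. Given an active context and the unordered pair $\{Y,y^*\}$, either member is equally likely to be $Y$. Every learner therefore fails with probability at least $\varepsilon$. □

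**Part (b).** Let $j=2^\ell\in(k/4,k/2]$. For large $j$, there is a binary linear code of length $j+\ell$ whose minimum distance and dual distance both exceed $j/10+\ell$. Indeed, by the Gilbert–Varshamov union bound, a random linear code of rate $1/2$ and its dual both have relative distance above $0.105$ with probability tending to one.

The worlds are the codewords $w=(a,z)$, with $a\in\{0,1\}^\ell\cong[j]$ and $z\in\{0,1\}^j$. There is one context, and the local world is $(a,z_a)\in[j]\times\{0,1\}$. With probability $\lambda=j/(40n)$, a record reveals $(i,z_i)$ for a uniform index $i$. Otherwise it is blank.

Let $s=\lfloor4\varepsilon j\rfloor+1$, which is at most $j/20$ for small $c$ and large $k_0$. Put $O_w=\{(i,z_i):i\in[j]\}$. In the deployment indexed by $w$, a set $V$ is unresolvable exactly when $|O_w\setminus V|<s$.

*The tailored learner.* If the records contradict at least $s$ members of $O_w$, it outputs all uncontradicted labels. Otherwise it outputs the local world of $w$ alone. It can fail only in another world, and only when fewer than $s$ members are contradicted.

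Any other world differs from $z$ in more than $j/10$ positions. Until $s$ members are contradicted, each record therefore contradicts a new one with probability at least $\lambda/20$. So $R_K(m)\le\beta$ once $m\lambda/20\ge2s+8\ln(1/\beta)$. This holds for $m\ge Cn(\varepsilon+\ln(e/\beta)/k)$.

*The ranking learner.* Draw $w$ uniformly and use its deployment. By Markov's inequality, at most $j/20$ positions are revealed with probability at least $1/2$. By the dual distance, $a$, the revealed bits and any one further bit are jointly uniform. Every uncontradicted label thus has posterior probability at least $1/(2j)$.

With conditional probability at least $s/(2j)$, the truth is among the last $s$ uncontradicted labels of the ranking. All of $O_w$ is uncontradicted, so the truth's prefix then omits fewer than $s$ members of $O_w$ and is unresolvable. The average failure is at least $s/(4j)>\varepsilon$. □
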